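# Label-Free Correction When Some Constraints Are Invalid

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency correction improves a weak teacher along semantic constraints that are known to hold for the target. We ask what remains possible when up to $r$ of $M$ commuting constraints are invalid and their identities are unknown. The minimax correction is a resolvent of a least favorable harmonic mean of Laplacians. When the other constraints hold exactly, it deletes the teacher's interactions of order greater than $r$. Our main results determine how much of this gain can be guaranteed with $q$ teacher evaluations per label, uniformly in $M$ and over all adaptive, nonlinear rules. The guaranteed fraction is zero for $q<2^{r+1}$ and equals $(r+1)!/(2r+2)^{r+1}$ at $q=2^{r+1}$. As $q\to\infty$, the fraction that must be lost is

$$
\frac{1+o(1)}{q}\left[\frac1{(2r)!}\left(\frac{2\ln q}{\pi}\right)^{2r}\right]^2 .
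$$

If the transformation groups have a fixed order, the power of the logarithm is halved, and we again find the exact constant.

## 1 Introduction

In weak-to-strong (W2S) generalization, a strong student learns from the labels of a weaker model [3]. He and Huang [9] show that these labels can be improved before training. If the target is nearly constant along a declared transformation, then the teacher's variation along it certifies a removable error. Their selection guarantee assumes that every declared validity budget is correct. This paper considers a list of constraints in which a few entries are wrong by an arbitrary amount.

Two commuting transformations $g_1,g_2$ show why correction is still possible. Suppose at least one of them preserves the target. Neither $t(x)-t(g_1x)$ nor $t(x)-t(g_2x)$ is then evidence of an error in the teacher $t$. However, the mixed difference

$$
t(x)-t(g_1x)-t(g_2x)+t(g_1g_2x)
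$$

vanishes for every admissible target. A nonzero value exposes a teacher error without revealing which transformation is valid. With many constraints, the difficulty is to remove all such errors using few evaluations while preserving everything that could belong to the target.

The analysis has three stages. First, we solve the population problem, in which the whole teacher is available. Second, we find the least number of evaluations that permits any guaranteed gain, and the optimal gain at that number. Third, we determine how fast the guaranteed gain approaches the population optimum.

The third stage is the main contribution. If the invalid constraints were known, averaging $q$ views along the valid ones would lose a fraction $1/q$ of the available gain. When they are unknown, this fraction is multiplied by a power of $\ln q$. We identify the power and its leading constant for every $r$ and every group order.

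## 2 Related work

**Correction by consistency.** He and Huang [9] derive the minimax resolvent for one Laplacian budget. Mohri, Schneider, and Wu [13] prove improvement guarantees for Bregman projections onto coherent models, including bounds for targets that are only close to coherent. Tahmasebi and Weber [18] determine how many random rewritings approximate a full group average simultaneously for all models, given a known exact symmetry. Here the target may violate some constraints arbitrarily, so the group average itself can increase risk without bound.

**Invalid instruments and interactions.** The closest precedent for our validity model is due to Sun, Liu, and Tchetgen Tchetgen [17]. They observe that if at most $r$ instruments are invalid, every centered interaction of order greater than $r$ gives a valid moment condition. The zero-budget case of Theorem 1 is this observation expressed through the Efron–Stein decomposition [6]. Mixed differences are standard for measuring interactions [12], and differences over random blocks appear in direct-sum testing [5]. The support bound behind our threshold $2^{r+1}$ is known from the theory of trades and Hamming graphs [11, 19]. Our new results concern the optimal risk at and above that threshold.

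**Local correction and extrapolation.** Under Hamming errors, locally correcting a real linear function of $M$ Boolean variables requires $\Omega(\log M/\log\log M)$ queries [2], and polylogarithmically many suffice for every fixed degree [1]. Our error is measured in $L^2$, and our bounds are independent of $M$. Combinations of noise operators have been used to estimate low-degree components [4] and to bound their norms through polynomial inequalities [7]. We also borrow the combination of duality and Hadamard's interpolation theorems from population recovery [14, 15]. To our knowledge, neither the optimal order nor the constant in Theorem 3 was previously known. The additional obstacle here is that the rule must reproduce low-order interactions for *every* realization of its randomness, since their size is unrestricted.

## 3 Setup and assumptions

Let $(\mathcal X,P)$ be a probability space. The teacher $t$ and target $f^\star$ belong to the real space $L^2(P)$, and the risk is $\mathcal R(h)=\|h-f^\star\|^2$. Fix $1\le r<M$ and put $k=r+1$.

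**Assumption 1** (Commuting constraints). *A product $G=G_1\times\dots\times G_M$ of finite groups acts on $\mathcal X$ and preserves $P$.*

We call such an action a *system*. Write $U_gf(x)=f(gx)$. Let $T_a$ be the average of $U_g$ over $g\in G_a$, and let $\Lambda_a=I-T_a$. The $T_a$ are commuting orthogonal projections, and they are reversible positive Markov operators as required in [9]. For $S\subseteq[M]$, define

$$
\Pi_S=\prod_{a\in S}\Lambda_a\prod_{a\notin S}T_a,\qquad t_S=\Pi_St,\qquad t_{\le r}=\sum_{|S|\le r}t_S,\qquad t_{>r}=t-t_{\le r}.
$$

The $\Pi_S$ are mutually orthogonal projections that sum to $I$ and commute with every $U_g$. The function $U_gt_S$ depends on $g$ only through $(g_a)_{a\in S}$. Let $V_r=\{f:f_{>r}=0\}$.

**Assumption 2** (At most $r$ invalid constraints). *For a declared budget $\beta\ge0$, the target belongs to*

$$
\mathcal F_{r,\beta}=\bigcup_{|B|=r}\Big\{f:\sum_{a\notin B}\|\Lambda_af\|^2\le\beta^2\Big\}.
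$$

The set $B$ is unknown, and variation along its constraints is unrestricted.

**Definition 1** (Views and deficiency). A *$q$-view rule* receives $x$ and $t(x)$, evaluates $t$ at up to $q-1$ further points $gx$, and returns a label $\widehat h(x)$. It may be randomized, adaptive, and nonlinear. Its *deficiency* is the least $\delta\ge 0$ such that

$$
\|t-f\|^2-\mathbb E\|\widehat h-f\|^2\ge(1-\delta)\|t_{>r}\|^2
\quad\text{for all }t\in L^2(P),\ f\in\mathcal F_{r,0}. \tag{1}
$$

For $n\ge2$, let $\delta_{r,n}(q)$ be the supremum, over systems with any $M>r$ and all $|G_a|=n$, of the infimum of the deficiency over $q$-view rules. Define $\delta_{r,\infty}(q)$ in the same way with no restriction on the group orders.

Theorem 1 shows that $\|t_{>r}\|^2$ is the minimax gain at $\beta=0$. The deficiency is therefore the fraction of that gain which is lost. Returning the raw label gives deficiency at most one.

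## 4 Theory: from minimax correction to optimal view budgets

All proofs are deferred to the appendices.

### 4.1 The population problem

The worst-case gain of a correction $h$ is

$$
\Psi(h)=\inf_{f\in\mathcal F_{r,\beta}}\{\|t-f\|^2-\|h-f\|^2\}.
$$

For a distribution $\mu$ on the $r$-subsets of $[M]$, define the harmonic-mean Laplacian

$$
\Lambda_\mu=\sum_{|S|>r}\Big(\mathbb E_{B\sim\mu}\frac1{|S\setminus B|}\Big)^{-1}\Pi_S .
$$

Let $h_\mu$ be its resolvent correction from [9]. Thus $h_\mu=t$ if $\beta\ge\|\Lambda_\mu^{1/2}t\|$, and $h_\mu=t_{\le r}$ if $\beta=0$. Otherwise $h_\mu=\theta(\Lambda_\mu+\theta I)^{-1}t$, where $\theta>0$ is determined by $\|\Lambda_\mu^{1/2}h_\mu\|=\beta$.

**Theorem 1** (Minimax correction with invalid constraints). *We have*

$$
\max_h\Psi(h)=\min_\mu\|t-h_\mu\|^2 .
$$

*The unique maximizer is $h_{\mu^\star}$, where $\mu^\star$ is any minimizer. For $\beta=0$, it is $t_{\le r}$ and its gain is $\|t_{>r}\|^2$.*

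Appendix A contains the proof. Interactions of order at most $r$ must be kept, because each could involve only invalid constraints. The direct formula for $t_{\le r}(x)$ uses the entire orbit of $x$, which may have exponentially many points. We next limit the number of views.

### 4.2 The smallest useful number of views

Assign each constraint independently and uniformly to one of $k$ blocks. Draw $y$ uniformly from $G$, and let $y^{(i)}$ agree with $y$ on block $i$ and with the identity elsewhere. The *cube rule* is

$$
\widehat h=t-Ct,\qquad C=\prod_{i=1}^k\frac{I-U_{y^{(i)}}}2 .
$$

It uses $2^k$ views. Its mean squared adjustment $H(t)=\mathbb E\|Ct\|^2$ can be estimated without labels.

**Theorem 2** (Exact threshold). *The expected gain of the cube rule equals $H(t)$ when $\beta=0$. In general it is at least $H(t)-2^{1-k/2}\beta\sqrt{H(t)}$. Moreover, for every $2\le n\le\infty$,*

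$$
\delta_{r,n}(q)=1\quad(q<2^k),\qquad\qquad \delta_{r,\infty}(2^k)=1-\frac{k!}{(2k)^k}, \tag{2}
$$

*and the cube rule attains the last value.*

The proof is in Appendix B. With one possibly invalid constraint, three views guarantee nothing. Four views guarantee exactly one eighth of the minimax gain, through

$$
\widehat h(x)=\tfrac34t(x)+\tfrac14t(y^{(1)}x)+\tfrac14t(y^{(2)}x)-\tfrac14t(yx).
$$

### 4.3 The optimal gain from many views

Put $b=1/(n-1)$, with $b=0$ for $n=\infty$, and let $\mathcal I=[-b,1]$. For a real power series $\varphi(\rho)=\sum_d\varphi_d\rho^d$, write

$$
\ell(\varphi)=\sum_{d\le r}\varphi_d,\qquad \tau(\varphi)=\sum_{d>r}|\varphi_d|,\qquad \|\varphi\|_{\mathcal I}=\sup_{\mathcal I}|\varphi| .
$$

**Proposition 1** (Finite-view bounds). *For every $2\le n\le\infty$ and every nonzero $\varphi$ with $\tau(\varphi)<\infty$,*

$$
\sqrt{\delta_{r,n}(q)}\ \ge\ \frac{|\ell(\varphi)|}{\sqrt q\,\|\varphi\|_{\mathcal I}+\tau(\varphi)} . \tag{3}
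$$

*There is an absolute constant $C_0$ such that, for all $r\ge1$ and $q>2^{r+1}$,*

$$
\delta_{r,\infty}(q)\le\frac1q\Big(\frac{C_0\ln q}r\Big)^{4r}. \tag{4}
$$

Appendix C proves both bounds. Together with (2), they show that $2^{\Theta(r)}$ views are necessary and sufficient for any fixed fraction of the minimax gain strictly between zero and one. For fixed $r$, the lower bound (3) turns out to be asymptotically exact.

**Theorem 3** (Sharp cost of unknown validity). *Fix $r\ge1$ and $2\le n\le\infty$. As $q\to\infty$,*

$$
\delta_{r,n}(q)=(1+o(1))\frac{A_{r,n}(q)^2}{q},\qquad
A_{r,n}(q)=
\begin{cases}
\dfrac1{r!}\Big(\dfrac{n\ln q}{\pi\sqrt{n-1}}\Big)^{r},&n<\infty,\\[3mm]
\dfrac1{(2r)!}\Big(\dfrac{2\ln q}\pi\Big)^{2r},&n=\infty.
\end{cases} \tag{5}
$$

*The upper bound is attained by nonadaptive linear rules.*

Appendix D gives the proof. Its idea is that a random view with correlation $\rho\in\mathcal I$ to the input multiplies an interaction of order $d$ by $\rho^d$ on average. Recovering $t_{\le r}$ therefore amounts to recovering Taylor coefficients at $\rho=0$ from noisy values on $\mathcal I$. For fixed $n$, zero is an interior point of this interval. For unrestricted orders it is an endpoint, which doubles the exponent. The main construction shows that exact preservation of $V_r$ adds asymptotically nothing to the cost of this scalar problem.

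## 5 Examples

**Eight views.** The language-model experiment in [9] uses up to eight views. When all constraints are valid, averaging the input with seven independent views recovers $7/8$ of the minimax gain. If one may be invalid, (3) with $\varphi=1-8\rho+8\rho^2$ gives

$$
\delta_{1,\infty}(8)\ge\big(7/(8+\sqrt8)\big)^2>0.41 .
$$

No eight-view rule can then guarantee 59% of the minimax gain on all systems.

**Noncommuting constraints.** Let $\mathcal X$ be a cycle of length $2N$ with the uniform measure. Let one involution swap the endpoints of the even edges, and another those of the odd edges. Suppose one of the two is valid. Their invariant functions span the orthogonal complement $V$ of the alternating function, so projection onto $V$ improves every teacher outside $V$.

A rule that never increases risk must leave teachers in $V$ unchanged, by the argument that opens the proof of Lemma 1 below. Any $2N-1$ values can be interpolated in $V$. Hence such a rule returns the raw label unless it may use all $2N$ views. Commutation therefore cannot be dropped, even when $M=2$ and $r=1$.

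## 6 Conclusion

Label-free correction does not require any individual constraint to be trusted. For commuting constraints, a bound on the number of invalid ones suffices, and the view budget is independent of the length of the list. Theorems 2 and 3 give the exact threshold and the sharp large-budget cost.

The sharp view bounds concern $\beta=0$ and are worst-case over $M$. As in [9], the validity class places no bound on the size of the target. Clipping to a known label range preserves our upper bounds, but the lower bounds use unbounded functions. One lower-order part of the asymptotically optimal rule is obtained by duality and has no closed form here. Sharp view bounds for positive budgets remain open.

## A Proof for Theorem 1

Write $c=t-h$. The gain against $f$ is $2\langle t,c\rangle-\|c\|^2-2\langle c,f\rangle$. If $c_S\ne0$ for some $|S|\le r$, then all multiples of $c_S$ are admissible targets, so $\Psi(h)=-\infty$. Assume therefore that $c\perp V_r$.

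Since $\sum_{a\notin B}\|\Lambda_af\|^2=\sum_S|S\setminus B|\,\|f_S\|^2$, Cauchy–Schwarz and its equality case give

$$
\sup_{f\in\mathcal F_{r,\beta}}\langle c,f\rangle
=\beta\max_{|B|=r}\Big(\sum_{|S|>r}\frac{\|c_S\|^2}{|S\setminus B|}\Big)^{1/2}
=\beta\max_\mu\|(\Lambda_\mu^\dagger)^{1/2}c\| .
$$

The last equality holds because the squared norm is linear in $\mu$. Thus

$$
\Psi(t-c)=\min_\mu J(c,\mu),\qquad J(c,\mu)=2\langle t,c\rangle-\|c\|^2-2\beta\|(\Lambda_\mu^\dagger)^{1/2}c\| .
$$

Projecting each $c_S$ onto the span of $t_S$ strictly increases $J$ unless it leaves $c$ unchanged. Also, $J(c,\mu)<0=J(0,\mu)$ when $\|c\|>2\|t\|$. We may therefore restrict $c$ to a compact ball in a finite-dimensional space.

The function $J$ is continuous, strictly concave in $c$, and convex in $\mu$. By the minimax theorem, $\max_c\min_\mu J=\min_\mu\max_cJ$, and every optimal $c$ maximizes $J(\cdot,\mu^\star)$. Theorem 2 of [9], with its boundary cases and equation (17), states that $J(\cdot,\mu)$ is maximized at $t-h_\mu$ with value $\|t-h_\mu\|^2$. Strict concavity gives uniqueness. ∎

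## B Proof for Theorem 2

### B.1 The cube rule

Condition on the blocks. The factors $C_i=(I-U_{y^{(i)}})/2$ are independent, and each commutes with the other factors and their adjoints. Both $C_i$ and $C_i^*C_i$ have mean $\frac12(I-\prod_{a\text{ in block }i}T_a)$. Averaging over the blocks gives

$$
\bar C:=\mathbb EC=\mathbb EC^*C=2^{-k}\sum_Sp_S\Pi_S ,
$$

where $p_S$ is the probability that $S$ meets every block. We have $p_S=0$ for $|S|\le r$ and $p_S\ge k!/k^k$ otherwise. Hence

$$
H(t)=\langle t,\bar Ct\rangle\ge k!(2k)^{-k}\|t_{>r}\|^2 .
$$

The expected gain is $H(t)-2\langle\bar Ct,f^\star\rangle$. Assumption 2 implies $\|f^\star_{>r}\|\le\beta$, so

$$
|\langle\bar Ct,f^\star\rangle|\le\sqrt{H(t)\langle f^\star,\bar Cf^\star\rangle}\le2^{-k/2}\beta\sqrt{H(t)} .
$$

This proves the gain statements and the upper bound in (2).

### B.2 Reduction to linear rules

All lower bounds use $\mathcal X=G=\mathbb Z_n^M$ with the uniform measure. Here $V_r$ is spanned by the functions of at most $r$ coordinates. Write $w\cdot f=\sum_zw(z)f(z)$.

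**Lemma 1.** *Suppose a $q$-view rule has deficiency at most $\delta$. Let $v$ be a centered Gaussian function with $\mathbb E\|v\|^2=1$. Then there are a point $x$, a set $Q\ni x$ with $|Q|\le q$, and weights $w$ supported on $Q$ such that $w\cdot f=f(x)$ for all $f\in V_r$ and*

$$
\sqrt{\mathbb E(w\cdot v)^2}\le\epsilon:=\sqrt\delta+\sqrt{\mathbb E\|v_{\le r}\|^2}.
$$

*Proof.* The left side of (1) is affine in $f$. It is bounded below on the range of each $\Pi_S$ with $|S|\le r$, so it is constant on $V_r$. Taking $f=t_{\le r}$ gives

$$
\mathbb E\|\widehat h-t_{\le r}\|^2\le\delta\|t_{>r}\|^2 .
$$

Let $u$ be an independent standard Gaussian element of $V_r$, and take $t=\sigma u+v$. The triangle inequality gives $\mathbb E\|\widehat h-\sigma u\|^2\le\epsilon^2$. Thus some $x$ satisfies $\mathbb E(\widehat h(x)-\sigma u(x))^2\le\epsilon^2$.

Condition on the rule's random seed and transcript. Each query is determined by the seed and earlier answers. The posterior of $(u,v)$ is therefore the usual Gaussian conditional law given $t$ on the queried set $Q$. The posterior variance of $\sigma u(x)$ is

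$$
\min_{w\in\mathbb R^Q}\Big\{\sigma^2\,\mathbb E(w\cdot u-u(x))^2+\mathbb E(w\cdot v)^2\Big\},
$$

so this is at most $\epsilon^2$ for some $Q$.

There are finitely many pairs $(x,Q)$, so one pair works along a sequence $\sigma\to\infty$. The pairs of random variables $(w\cdot u-u(x),\,w\cdot v)$ form a finite-dimensional affine space, and the minimizers give a bounded sequence in it. Any limit point has first component zero and second component of norm at most $\epsilon$. ∎

We will use the following Gaussian functions. Let $e(j)$, $j\in\mathbb Z_n$, be the unit vertices of a centered regular simplex, so distinct vertices have inner product $-b$. Set

$$
\Phi(z)=M^{-1/2}(e(z_1),\dots,e(z_M)),\qquad \rho(x,z)=\langle\Phi(x),\Phi(z)\rangle\in\mathcal I .
$$

Let $Z_d(z)=\langle\xi_d,\Phi(z)^{\otimes d}\rangle$, where $\xi_d$ is a standard Gaussian tensor. Let $Z_\infty$ have independent standard Gaussian values. Take all these functions independent. Each has expected squared norm one, and

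$$
\mathbb E\|(Z_d)_{\le r}\|^2\longrightarrow0\quad\text{as }M\to\infty,\qquad r<d\le\infty. \tag{6}
$$

For $d=\infty$, the left side is $\dim(V_r)/n^M$. For finite $d$, expand $Z_d$ into $M^d$ independent terms indexed by $d$-tuples of coordinates, each of expected squared norm $M^{-d}$. Terms with distinct coordinates are orthogonal to $V_r$. The others have total expected squared norm at most $\binom d2/M$.

### B.3 The lower bound

A *$j$-cube* is a function $\lambda\sum_{J\subseteq[j]}(-1)^{|J|}\mathbf 1_{z_J}$ with $\lambda\neq0$, constructed as follows. Take disjoint nonempty coordinate blocks $B_1,\dots,B_j$, a base point $x$, and a point $x'$ differing from $x$ throughout the blocks. The vertex $z_J$ agrees with $x'$ on the blocks indexed by $J$, and with $x$ elsewhere. Any vertex can serve as the base point, after a possible sign change in $\lambda$.

**Lemma 2.** *If $c\ne0$ is orthogonal to every function of fewer than $j$ coordinates, then its support has at least $2^j$ points. Equality forces $c$ to be a $j$-cube.*

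We include a proof because we need the equality case. See [11, 19] for results of this type.

*Proof.* The case $j=0$ is immediate. For $j\ge1$, the values of $c$ sum to zero, so some coordinate $a$ is nonconstant on its support. Each nonzero slice $c\,\mathbf 1\{z_a=i\}$ satisfies the hypothesis for $j-1$. There are at least two such slices, which proves the bound by induction.

In the equality case, every nonconstant coordinate takes exactly two values on the support. Encode these values as $\pm1$, and encode constant coordinates as $1$. The two slices at $a$ are $(j-1)$-cubes $c^\pm$, with base points $x^\pm$ and coefficients $\lambda^\pm$.

For $|S|=j-1$, the sum $\sum_zc^\pm(z)\prod_{s\in S}z_s$ equals $2^{j-1}\lambda^\pm\prod_{s\in S}x_s^\pm$ if $S$ contains one coordinate from each block of $c^\pm$. Otherwise it is zero. By hypothesis, the sums for $c^+$ and $c^-$ are opposite. The two cubes thus have the same transversals, hence the same blocks, and $x_s^+x_s^-$ is constant on each block.

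Change the base point of $c^-$ so that $x^-=x^+$ on the blocks. Then $\lambda^-=-\lambda^+$. The coordinates where $x^+$ and $x^-$ still differ, which include $a$, form the last block. ∎

Apply Lemma 1 with $v=Z_k$. The function $c=\mathbf 1_x-w$ is supported on $Q$ and satisfies Lemma 2 with $j=k$. If $q<2^k$, then $c=0$ and $\mathbb E(w\cdot v)^2=1$. Letting $M\to\infty$ and using (6) gives $\delta_{r,n}(q)=1$.

If $q=2^k$, then $c$ is zero or is a $k$-cube having $x$ as a vertex. In the latter case, take $x$ as its base point, and put $\alpha_i=|B_i|/M$ and $\phi_i=\Phi(x)-\Phi(z_{\{i\}})$. These vectors are orthogonal, with

$$
\|\phi_i\|^2=2(1+b)\alpha_i,\qquad\langle\Phi(x),\phi_i\rangle=(1+b)\alpha_i .
$$

Inclusion–exclusion gives

$$
\Xi:=\sum_J(-1)^{|J|}\Phi(z_J)^{\otimes k}=\sum_{\sigma\in S_k}\phi_{\sigma(1)}\otimes\dots\otimes\phi_{\sigma(k)} .
$$

Since $\sum_i\alpha_i\le1$, it follows that

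$$
\mathbb E(w\cdot v)^2=\|\Phi(x)^{\otimes k}-\lambda\Xi\|^2
\ge1-\frac{\langle\Phi(x)^{\otimes k},\Xi\rangle^2}{\|\Xi\|^2}
=1-k!\prod_{i=1}^k\frac{(1+b)\alpha_i}2
\ge1-k!\Big(\frac{1+b}{2k}\Big)^k .
$$

The final bound also holds when $c=0$. Let $M\to\infty$ and then $n\to\infty$ to complete (2). ∎

## C Proof for Proposition 1

### C.1 The lower bound

First let $n<\infty$ and let $\varphi$ be a polynomial. Denote the denominator in (3) by $D$. Set $p_\infty=\sqrt q\|\varphi\|_{\mathcal I}/D$ and $p_d=|\varphi_d|/D$ for finite $d>r$. These weights sum to one. Apply Lemma 1 to

$$
v=\sqrt{p_\infty}Z_\infty+\sum_{d>r}\sqrt{p_d}Z_d .
$$

Put $m_d=\sum_zw(z)\rho(x,z)^d$. For $d\le r$, the function $\rho(x,\cdot)^d$ belongs to $V_r$, so $m_d=1$. For $d>r$, Cauchy–Schwarz gives

$$
m_d^2\le\Big\|\sum_zw(z)\Phi(z)^{\otimes d}\Big\|^2=\mathbb E(w\cdot Z_d)^2 .
$$

Also, $\|w\|_2^2=\mathbb E(w\cdot Z_\infty)^2$ and $\|w\|_1\le\sqrt q\|w\|_2$. Therefore

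$$
|\ell(\varphi)|=\Big|\sum_zw(z)\varphi(\rho(x,z))-\sum_{d>r}\varphi_dm_d\Big|
\le D\Big(p_\infty\|w\|_2+\sum_{d>r}p_d|m_d|\Big)
\le D\sqrt{\mathbb E(w\cdot v)^2}.
$$

Letting $M\to\infty$ proves (3) by (6). Truncation extends it to summable power series. Letting $n\to\infty$ gives the unrestricted case.

### C.2 Turning scalar estimates into rules

A *null combination* is a random operator $W=\sum_iw_iU_{g_i}$ that vanishes on $V_r$ for every realization. It commutes with every $\Pi_S$. For $\widehat h=(I+W)t$ and $f\in V_r$, the left side of (1) is consequently

$$
\|t_{>r}\|^2-\sum_{|S|>r}\mathbb E\|(I+W)t_S\|^2 . \tag{7}
$$

Give each constraint a uniform mark $\zeta_a\in[0,1]$ and an element $\sigma_a\in G_a$, all independent. For finite $n$, let $\sigma_a$ be uniform among the nonidentity elements. For $n=\infty$, let it be uniform on $G_a$. In both cases $\mathbb EU_{\sigma_a}=T_a-b\Lambda_a$.

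For measurable $E\subseteq[0,1]$, let $g(E)_a$ be the identity if $\zeta_a\in E$, and $\sigma_a$ otherwise. Then

$$
\mathbb EU_{g(E)}=\mathsf N_{(1+b)|E|-b},\qquad \mathsf N_\rho:=\prod_a(T_a+\rho\Lambda_a)=\sum_S\rho^{|S|}\Pi_S .
$$

Let $\mathcal G_q$ be the set of real polynomials bounded by $1$ on $\mathcal I$ and by $\sqrt q$ on the complex unit disc $\mathbb D$.

**Lemma 3.** *Let $\nu$ be a finitely supported signed measure on $\mathcal I$ that annihilates polynomials of degree at most $r$. Suppose that*

$$
\mathcal L(\varphi):=\ell(\varphi)-\varphi(1)-\int\varphi\,d\nu
$$

*satisfies $|\mathcal L|\le K$ on $\mathcal G_q$. Then there is a null combination $R$ with $2^k$ terms such that $\|R\|\le12^kK$, $\mathbb ER=\sum_SR_{|S|}\Pi_S$, and*

$$
\Big|1+\int\rho^d\,d\nu+R_d\Big|\le\frac{6^kK}{\sqrt q}\qquad(d>r).
$$

*Proof.* On the compact set $\mathcal D=\{(u,h):-b\le u\le u+kh\le1\}$, define

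$$
\Delta\varphi(u,h)=\sum_{j=0}^k(-1)^{k-j}\binom kj\varphi(u+jh).
$$

Whitney's theorem, with Sendov's constant [16], says that a continuous $\varphi$ is within $6\|\Delta\varphi\|_\infty$ of a polynomial of degree at most $r$, uniformly on $\mathcal I$. For polynomial $\varphi$, subtracting this approximant changes none of $\mathcal L(\varphi)$, $\Delta\varphi$, and $\tau(\varphi)$. We may thus assume $\|\varphi\|_{\mathcal I}\le6\|\Delta\varphi\|_\infty$.

Bernstein's ellipse inequality says that a polynomial of degree at most $r$ bounded by $1$ on $[0,1]$ is bounded by $(3+\sqrt8)^r\le6^r$ on $\{|\rho|+|\rho-1|\le3\}$. This set contains $\mathbb D$. Applying the inequality to the part of $\varphi$ of degree at most $r$ gives

$$
\|\varphi\|_{\mathbb D}\le6^r(\|\varphi\|_{\mathcal I}+\tau(\varphi))+\tau(\varphi)\le6^k(\|\Delta\varphi\|_\infty+\tau(\varphi)).
$$

By homogeneity, $|\mathcal L(\varphi)|\le K\max\{\|\varphi\|_{\mathcal I},\|\varphi\|_{\mathbb D}/\sqrt q\}$. Hence every polynomial satisfies

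$$
|\mathcal L(\varphi)|\le6^kK\big(\|\Delta\varphi\|_\infty+\tau(\varphi)/\sqrt q\big).
$$

Apply Hahn–Banach in $C(\mathcal D)\oplus\ell^1$, followed by the Riesz representation theorem. We obtain a signed measure $\lambda$ on $\mathcal D$ and numbers $\epsilon_d$ with

$$
\mathcal L(\varphi)=\int\Delta\varphi\,d\lambda+\sum_{d>r}\epsilon_d\varphi_d,\qquad\|\lambda\|\le6^kK,\qquad|\epsilon_d|\le6^kK/\sqrt q. \tag{8}
$$

For $(u,h)\in\mathcal D$, take consecutive disjoint intervals $E_0,\dots,E_k\subseteq[0,1]$, with $|E_0|=(u+b)/(1+b)$ and $|E_i|=h/(1+b)$ for $i\ge1$. Define

$$
D_{u,h}=\sum_{J\subseteq[k]}(-1)^{k-|J|}\,U_{g(E_0\cup\bigcup_{i\in J}E_i)} .
$$

If $|S|\le r$, one of $E_1,\dots,E_k$ contains no mark from $S$. The terms then cancel in pairs on the range of $\Pi_S$. Thus $D_{u,h}$ is a null combination of norm at most $2^k$. Its mean multiplies interactions of order $d$ by $\Delta(\rho^d)(u,h)$.

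Draw $(u,h)$ from $|\lambda|/\|\lambda\|$ and set $R=\|\lambda\|\frac{d\lambda}{d|\lambda|}(u,h)D_{u,h}$. If $\lambda=0$, set $R=0$. Substituting $\varphi=\rho^d$ in (8) finishes the proof. ∎

### C.3 An analytic estimate and the upper bound

Put

$$
\omega=\frac2\pi\ln q,\qquad c=\frac{2\sqrt b}{1+b},\qquad\psi(s)=\tanh s\,\frac{\tanh s+c}{1+c\tanh s}.
$$

The function $\tanh$ maps the strip $|\operatorname{Im}s|<\pi/4$ onto $\mathbb D$. Since $0\le c\le1$, the function $\psi$ maps this strip into $\mathbb D$. It maps the real axis into $\mathcal I$, because

$$
\psi(s)+b=\frac{(\tanh s+\sqrt b)^2}{1+c\tanh s}.
$$

As $\sqrt q=e^{\pi\omega/4}$, the three-lines theorem on each half of the strip gives

$$
|\varphi(\psi(s))|\le e^{\omega|\operatorname{Im}s|}\qquad(\varphi\in\mathcal G_q,\ |\operatorname{Im}s|<\pi/4). \tag{9}
$$

Now take $n=\infty$, so that $\psi=\tanh^2$. For $q>2^k$, put $\varrho=r/(4\ln q)<1/2$. On $|\rho|=\varrho^2$ we have $|\operatorname{artanh}\sqrt\rho|\le2\varrho$, and (9) yields $|\varphi(\rho)|\le e^{r/\pi}$. By Cauchy's estimate, Lemma 3 applies with $\nu=0$ and

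$$
K=1+ke^{r/\pi}(4\ln q/r)^{2r}.
$$

Let $W$ be the average of $\lfloor(q-1)/2^k\rfloor\ge q/2^{k+1}$ independent copies of $R$. Splitting (7) into squared bias and variance bounds the deficiency by $(36^k+2\cdot288^k)K^2/q$. This proves (4). ∎

## D Proof for Theorem 3

Keep $\omega,c,\psi$ from Appendix C.3 and write $A=A_{r,n}(q)$. Set $(\kappa,c_*)=(1,c)$ for finite $n$, and $(\kappa,c_*)=(2,1)$ for $n=\infty$. Define

$$
m=\kappa r,\qquad\varepsilon=c_*\omega^{-\kappa},\qquad\eta=\varepsilon(\pi/2)^\kappa .
$$

For finite $n$ we have $c=2\sqrt{n-1}/n$. In both cases, therefore, $A=1/(m!\,\varepsilon^r)$.

### D.1 The lower bound

Fix $0<\theta<1$. For $\omega'=\theta\omega+O(1)$, take

$$
\varphi(\rho)=\cos(\omega's(\rho)),\qquad s(\rho)=\operatorname{artanh}\sqrt{\frac{\theta\rho+\theta b}{1+\theta^2b\rho}} .
$$

The fraction maps $|\rho|<1/\theta$ into $\mathbb D$ and maps $\mathcal I$ into $[0,1)$. Since cosine is even and $\operatorname{artanh}$ is odd, $\varphi$ is single-valued and analytic for $|\rho|<1/\theta$. It is bounded there by $e^{\pi\omega'/4}$, and $\|\varphi\|_{\mathcal I}\le1$. Cauchy's estimate gives

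$$
\tau(\varphi)\le e^{\pi\omega'/4}/(1-\theta)=o(\sqrt q).
$$

If $n=\infty$, then $s(\rho)^2=\theta\rho+O(\rho^2)$, so

$$
|\ell(\varphi)|\sim(\theta\omega'^2)^r/(2r)! .
$$

If $n<\infty$, then $s$ is analytic at zero, with $s(0)>0$ and $s'(0)=\theta(1+\theta b)/(2\sqrt{\theta b})$. Repeated differentiation gives

$$
\ell(\varphi)=\frac{(\omega's'(0))^r}{r!}\cos\Big(\omega's(0)+\frac{r\pi}2\Big)+O(\omega^{r-1}).
$$

Choose the bounded adjustment in $\omega'$ so that this cosine has modulus one.

Insert $\varphi$ in (3), let $q\to\infty$, and then let $\theta\uparrow1$. Since $s'(0)\to1/c$ in the finite case, both cases give $\liminf q\,\delta_{r,n}(q)/A^2\ge1$.

### D.2 An almost optimal formula on a grid

Lemma 3 loses a constant factor, so we will apply it only to a small remainder. The next lemma isolates the main term.

**Lemma 4.** *For every $0<\gamma<1$, there is a finitely supported real sequence $(\alpha_j)_{j\in\mathbb Z}$, independent of $q$, with*

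$$
\sum_j|\alpha_j|\le1+\gamma,\qquad\sum_j\alpha_jj^d=0\quad(0\le d\le r).
$$

*For $n=\infty$, it is supported on $j\ge0$. For all large $q$, the measure $\nu$ with mass $A\alpha_j$ at $j\eta$ satisfies the hypothesis of Lemma 3 with $K=2\gamma A$.*

*Proof.* Let $\mathcal B$ be the class of entire functions with $|F(z)|\le e^{|\operatorname{Im}z|}$. The Riesz–Boas formula [8] states that, for $F\in\mathcal B$,

$$
F'(z)=\frac4{\pi^2}\sum_{j\in\mathbb Z}\frac{(-1)^j}{(2j+1)^2}F\Big(z+\frac{(2j+1)\pi}2\Big).
$$

The absolute values of its coefficients sum to one, so $F'\in\mathcal B$. Iteration yields real coefficients $a_j$, independent of $F$, with

$$
F^{(m)}(0)=\sum_ja_jF(j\pi/2),\qquad\sum_j|a_j|\le1,\qquad\sum_ja_j=0. \tag{10}
$$

The last identity follows by taking $F=1$.

For a small $\epsilon>0$, choose $L_0$ with $\sum_{|j|>L_0}|a_j|\le\epsilon$. Place mass $a_j$ at the integer $j^\kappa$ for each $|j|\le L_0$. Add masses $v_i$ at the integers $iL_1$, $1\le i\le k$, determined by the Vandermonde system

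$$
\sum_{i=1}^kv_ii^d=-L_1^{-d}\sum_{|j|\le L_0}a_jj^{\kappa d}\qquad(0\le d\le r).
$$

For large $L_1$, every right side has modulus at most $\epsilon$. For $d=0$ this uses $\sum_ja_j=0$. Hence $\sum_i|v_i|\le C_r\epsilon$, where $C_r$ depends only on $r$. Take $(1+C_r)\epsilon\le\gamma$, and let $\alpha$ be the resulting sequence of masses. It has the required support, norm, and moments.

Consider any sequence $q\to\infty$ and any $\varphi_q\in\mathcal G_q$. By (9) and Montel's theorem, a subsequence of $F_q(z)=\varphi_q(\psi(z/\omega))$ converges locally uniformly to some $F\in\mathcal B$. Near zero, write $\psi=c_*\chi^\kappa$, where $\chi(s)=s+O(s^2)$ is analytic. Then

$$
\varphi_q(\varepsilon z^\kappa)=F_q\big(\omega\chi^{-1}(z/\omega)\big)\longrightarrow F(z)
$$

locally uniformly. In particular, $\varepsilon^d$ times the $d$th coefficient of $\varphi_q$ converges to $F^{(\kappa d)}(0)/(\kappa d)!$. Since $\varepsilon\to0$, we obtain

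$$
\ell(\varphi_q)/A\to F^{(m)}(0),\qquad\varphi_q(j^\kappa\eta)\to F(j\pi/2).
$$

Moreover, $\varphi_q(1)/A\to0$, and $|\varphi_q|\le1$ at all the nodes for large $q$. Equation (10) now gives $\limsup|\mathcal L(\varphi_q)|/A\le(1+C_r)\epsilon\le\gamma$ along the subsequence. The original sequence was arbitrary, so $\sup_{\mathcal G_q}|\mathcal L|\le2\gamma A$ for all large $q$. ∎

### D.3 Exact cancellation with almost uncorrelated views

Independent views could estimate $\sum_j\alpha_j\mathsf N_{j\eta}$ with the desired variance, but they would vanish on $V_r$ only in expectation. The following construction obtains both properties. It uses the standard polynomial construction of limited independence [10].

**Lemma 5.** *For the sequence in Lemma 4, there is an integer $q_0$, independent of $q$ and of the system, with the following property. For all large $q$, there is a null combination $W_0$ with $q_0$ terms such that*

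$$
\mathbb EW_0=\sum_j\alpha_j\mathsf N_{j\eta},\qquad\mathbb E\|W_0f\|^2\le\frac{(1+\gamma)^4}{q_0}\|f\|^2\quad(f\perp V_r).
$$

*Proof.* **Patterns.** Choose $L\ge k$ with $\alpha$ supported in $[-L,L]$. Put $(L',i_0)=(nL,L)$ for finite $n$, and $(L',i_0)=(L,0)$ for $n=\infty$. For large $q$, the interval $[0,1]$ contains disjoint cells $E_1,\dots,E_{L'}$ of length $\eta/(1+b)$. With $\zeta_a,\sigma_a$ as in Appendix C.2, define, for $J\subseteq[L']$ and a background $y\in G$,

$$
g(J,y)_a=\begin{cases}\text{identity},&\zeta_a\in E_i,\ i\in J,\\ \sigma_a,&\zeta_a\in E_i,\ i\notin J,\\ y_a,&\zeta_a\text{ lies in no cell}.\end{cases}
$$

For an independent uniform $y$, the mean of $U_{g(J,y)}$ is $\mathsf N_\rho$ with

$$
\rho=\frac\eta{1+b}\big(|J|-b(L'-|J|)\big)=(|J|-i_0)\eta . \tag{11}
$$

Set $w_J=\alpha_{|J|-i_0}/\binom{L'}{|J|}$, so that $\sum_J|w_J|\le1+\gamma$. If $|J_0|=d\le r$, the moment conditions give

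$$
\sum_{J\supseteq J_0}w_J=\sum_i\alpha_{i-i_0}\binom id\Big/\binom{L'}d=0 . \tag{12}
$$

Thus $w$ annihilates every function of $J$ that depends on the membership of at most $r$ cells.

**Backgrounds.** Discard the patterns with $w_J=0$. Choose positive integers $N_J$ nearly proportional to $|w_J|$, with sum $N$, such that

$$
\sum_Jw_J^2/N_J\le(1+\gamma)^3/N .
$$

Choose a prime $p>4Nr^{r+1}/\gamma$ and disjoint sets $C_J\subseteq\mathbb F_p$ of sizes $N_J$. Let $\mathcal Q_J$ consist of the polynomials over $\mathbb F_p$ of degree at most $r$ whose coefficient of $X^r$ belongs to $C_J$.

Independently for each $a$, draw a uniform $\xi_a\in\mathbb F_p$ and a uniformly random map $Y_a:\mathbb F_p\to G_a$. Each polynomial $Q$ then defines a uniformly distributed background $y^Q_a=Y_a(Q(\xi_a))$. Put

$$
W_0=\sum_J\frac{w_J}{N_Jp^r}\sum_{Q\in\mathcal Q_J}U_{g(J,y^Q)},\qquad q_0=Np^r .
$$

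Its mean is as claimed, by (11).

**Cancellation.** Fix all the randomness, and let $f$ lie in the range of $\Pi_S$ with $|S|\le r$. The set $\{\xi_a:a\in S\}$ has at most $r$ distinct points. Once the coefficient of $X^r$ is fixed, the values of a uniformly chosen $Q$ at those points are independent and uniform. Hence the empirical distribution of $(y_a^Q)_{a\in S}$ over $Q\in\mathcal Q_J$ is the same for every $J$.

The average of $U_{g(J,y^Q)}f$ over $\mathcal Q_J$ therefore depends on $J$ only through the cells containing marks from $S$. There are at most $r$ such cells, so (12) gives $W_0f=0$.

**Second moment.** Let $f\perp V_r$ have norm one, and expand $\mathbb E\|W_0f\|^2$. The diagonal terms sum to

$$
\sum_J\frac{w_J^2}{N_Jp^r}\le\frac{(1+\gamma)^3}{q_0}.
$$

Two distinct terms $g,g'$ come from distinct polynomials, which agree at no more than $r$ points. Outside an event of probability at most $L'\eta+r/p$, the mark $\zeta_a$ lies in no cell and the two polynomials differ at $\xi_a$. In that case $g_a,g'_a$ are independent and uniform, so $U_{g_a}^*U_{g'_a}$ has conditional mean $T_a$. In the remaining cases, its conditional mean given $(\zeta_a,\xi_a)$ is $I$ or $T_a-b\Lambda_a$.

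Independence across $a$ now gives $\mathbb EU_g^*U_{g'}=\mathsf N_{\rho'}$ with $|\rho'|\le L'\eta+r/p$. This bound is below one for large $q$. Since $f$ has only interactions of order at least $r+1$, the off-diagonal terms contribute at most

$$
(1+\gamma)^2(L'\eta+r/p)^{r+1}.
$$

Multiplied by $q_0$, this tends to $(1+\gamma)^2Nr^{r+1}/p<\gamma$ as $q\to\infty$. The lemma follows from $(1+\gamma)^3+\gamma\le(1+\gamma)^4$. ∎

### D.4 The upper bound

Fix $\gamma\in(0,1)$. Take $W_0$ from Lemma 5. Take $R$ from Lemma 3, applied to the measure of Lemma 4 with $K=2\gamma A$. Let $\bar W_0$ be the average of $\lfloor(1-\gamma)(q-1)/q_0\rfloor$ copies of $W_0$, and let $\bar R$ be the average of $\lfloor\gamma(q-1)/2^k\rfloor$ copies of $R$, with all copies independent. The rule

$$
\widehat h=(I+A\bar W_0+\bar R)\,t
$$

is linear and nonadaptive, and it uses at most $q$ views.

On a unit-norm interaction of order $d>r$, its squared bias is at most $36^k(2\gamma A)^2/q$ by Lemma 3. The variances of the two averages add. They are bounded by Lemma 5 and by $\|R\|\le12^k\cdot2\gamma A$, respectively. All these bounds are uniform in $d$ and in the system. Equation (7) gives

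$$
\limsup_{q\to\infty}\frac{q\,\delta_{r,n}(q)}{A^2}\le4\cdot36^k\gamma^2+\frac{(1+\gamma)^4}{1-\gamma}+4\cdot288^k\gamma .
$$

Letting $\gamma\downarrow0$ and combining with Appendix D.1 proves (5). ∎
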